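# The Order of the C.-B.-S. Constant and the Smallest Robust Degree in Algebraic Multilevel Preconditioning on Freudenthal Meshes

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how small the polynomial degree $\nu$ can be in the multilevel preconditioners of Axelsson and Vassilevski. We consider linear elements on simplices in $\mathbf R^d$, Freudenthal's uniform refinement, and diffusion tensors that are constant on the coarsest elements. As in the original method, the pivot blocks are solved exactly and the polynomials satisfy $P(0)=1$ and $0\le P<1$ on $(0,1]$. Let $\gamma_m$ be the best constant in the strengthened C.-B.-S. inequality for $m$-fold refinement that is valid for all element shapes and all tensors. We show that $(1-\gamma_m^2)^{-1}$ has the exact order $m^2\ln m$ for $d=3$, where Blaheta's bound is $(m^4+m^2)/2$, and the exact order $m^{d-1}$ for $d\ge4$. We then show that the condition numbers can be bounded independently of levels, shapes and tensors if and only if $\nu^2>\max(4,2^{d-1})$. For tetrahedra the smallest robust degree is therefore three, whereas the two-level condition requires four. For $\nu=2$ and anisotropy at most $X$, the best bound valid on all levels has the exact order $\ln X$ for triangles. For tetrahedra it has the exact order $\ln^3X$ in the version of the method based on the coarse stiffness matrices.

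*Subject Classifications:* AMS(MOS): 65F10, 65N30, 65N55.

## 1 Introduction

Axelsson and Vassilevski [3] stabilize a recursive block factorization of the stiffness matrix by applying a polynomial of degree $\nu$ on each level. They prove spectral equivalence when

$$\nu>(1-\gamma^2)^{-1/2},\tag{1.1}$$

where $\gamma$ is the constant in the strengthened Cauchy-Bunyakowski-Schwarz (C.-B.-S.) inequality for two consecutive levels. Since $\gamma$ can be estimated element by element, one obtains bounds that are *robust*, that is, independent of element shapes, anisotropy and coefficient jumps between the coarsest elements. Condition (1.1) is only sufficient. We ask which degree is actually needed for finite element problems, and what is lost with a smaller one.

For triangles $\gamma^2<3/4$, by Maitre and Musy [12]. Thus $\nu=3$ is robust, while the bound of [3] for $\nu=2$, the W-cycle, grows like $(3-4\gamma^2)^{-1}$. For tetrahedra the universal bound is $\gamma^2\le9/10$, see [1, 5], and (1.1) calls for $\nu=4$. If each edge is divided into $m$ parts, the known universal bounds for $(1-\gamma_m^2)^{-1}$ are $m^2$ for triangles (Axelsson and Blaheta [2]) and $(m^4+m^2)/2$ for tetrahedra (Blaheta [5]). For $m=2^j$, repeated use of the case $m=2$ gives $m^{\log_2 10}\approx m^{3.32}$. The Laplacian with $m=2$ in higher dimensions is studied in [7].

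Two other results are close to ours. Vassilevski [14] uses estimates across several levels to construct hybrid cycles, in which a polynomial of higher degree is applied on selected levels only. Brannick, Chen, Kraus and Zikatanov [8] treat equality in (1.1), with $\nu=2$, for a related method for graph Laplacians. They obtain an upper bound proportional to the number of levels.

We prove the following results.

1. The exact order of $(1-\gamma_m^2)^{-1}$ is $m^2\ln m$ for $d=3$ and $m^{d-1}$ for $d\ge4$ (Theorem 3.1). The upper bounds also hold for linear elasticity.
2. Robust polynomials of degree at most $\nu$ exist exactly when $\nu^2>\max(4,2^{d-1})$ (Theorem 5.1). On tetrahedra the cubic $(1-t)(2t-1)^2$ of [3] is robust, although the analysis given there requires $\gamma^2<4/5$.
3. No W-cycle is robust, but for $d=2,3$ the loss can be kept polylogarithmic in the anisotropy (Theorem 5.2). In the plane, $(3-4\gamma^2)^{-1}$ can be replaced by a multiple of its logarithm as $\gamma^2\to3/4$, and by nothing of smaller order (Remark 5.1).

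All results concern Freudenthal's refinement, coefficients that are constant on the coarsest elements, and exact solution with the pivot blocks. The lower bounds on condition numbers cover every choice of polynomials from the class (2.4) used in [3]. The choice may depend on the level and on the problem.

For the first result we interpret a directional derivative on a simplex as a sum along a lattice path. The interpolation estimate then becomes a question about surfaces spanning a closed polygon. We answer it by averaging cones over their apex, a device borrowed from the Federer-Fleming deformation theorem [10] and from regularized Poincaré operators [9].

Section 2 describes the meshes and the preconditioners, and Section 3 treats the C.-B.-S. constant. In Section 4 the preconditioners are bounded from both sides by weighted sums of energies of interpolants. Section 5 combines these results. The letters $c$ and $C$ denote positive constants that depend only on $d$.

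## 2 The Meshes and the $\nu$-Fold V-Cycle Preconditioning Matrices

Let $d\ge2$ and

$$\Sigma_m=\{x\in\mathbf R^d:\ m\ge x_1\ge\dots\ge x_d\ge0\}.$$

This simplex has the vertices $\xi_i=m(e_1+\dots+e_i)$, $0\le i\le d$. For $p\in\mathbf Z^d$ and a permutation $\pi$, consider the lattice path that starts at $p$ and takes the steps $e_{\pi(1)},\dots,e_{\pi(d)}$. Its convex hull is the *cell* $\tau(p,\pi)$. An interior point $x$ of this cell has $\lfloor x\rfloor=p$, and $\pi$ lists its coordinates by decreasing fractional part.

The $m^d$ cells contained in $\Sigma_m$ form Freudenthal's subdivision. If $n$ divides $m$, the cells dilated by $n$, which we call *$n$-cells*, form a coarser subdivision. Each $n$-cell is a copy of $\Sigma_n$, up to a translation and a permutation of the coordinates. We write $\Pi_n$ for piecewise linear nodal interpolation on the $n$-cells.

A *problem* consists of a conforming simplicial mesh of a polyhedral domain $\Omega$, with at least one interior vertex, and a form

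$$A(u,v)=\int_\Omega K\nabla u\cdot\nabla v\,dx,$$

where $K$ is symmetric, positive definite and constant on each element. Number the vertices of the mesh, and map each element affinely onto $\Sigma_{2^k}$ so that the order of its vertices is kept. The cells then define the mesh of level $k$, for $k=0,1,\dots$. These meshes are conforming and nested, see Bey [4]. For $d=2$ this is the usual refinement by edge midpoints.

On $\Sigma_{2^k}$ the form of an element becomes $\int\hat K\nabla u\cdot\nabla v$ with a constant matrix $\hat K$. The *anisotropy* $\chi$ of the problem is the largest spectral condition number of these matrices. It reflects both the tensor and the element shapes, and it depends neither on $k$ nor on scalar jumps of $K$.

Let $V_k$ be the space of continuous piecewise linear functions of level $k$ that vanish on $\partial\Omega$, and let $A^{(k)}$ be its stiffness matrix. Let $I_k$ be nodal interpolation onto $V_k$, and put $W_{k+1}=\{v\in V_{k+1}:I_kv=0\}$. We identify functions with their nodal vectors and write $B(v)=v^tBv$ and $A(v)=A(v,v)$. Elimination of the new nodes gives the Schur complement

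$$S^{(k+1)}(w)=\min\{A(v):\ v\in V_{k+1},\ I_kv=w\},\qquad w\in V_k.\tag{2.1}$$

Written as quadratic forms, the preconditioners of [3, (2.3), (3.1)] are $M^{(0)}=A^{(0)}$ and

$$M^{(k+1)}(v)=A(v)-S^{(k+1)}(I_kv)+\tilde A^{(k)}(I_kv),\tag{2.2}$$

$$(\tilde A^{(k)})^{-1}=\big[I-P_k\big((M^{(k)})^{-1}B_k\big)\big]B_k^{-1}.\tag{2.3}$$

Here $B_k=S^{(k+1)}$ in *version* (i) and $B_k=A^{(k)}$ in *version* (ii). Statements refer to both versions unless one is named. All polynomials are assumed to be *admissible*, that is,

$$P_k(0)=1,\qquad 0\le P_k(t)<1\quad\text{for }0<t\le1.\tag{2.4}$$

Suppose that $M^{(k)}\ge A^{(k)}$. In a suitable basis $B_k=I$ and $M^{(k)}=\operatorname{diag}(1/t_i)$ with $0<t_i\le1$, and then

$$\tilde A^{(k)}=\operatorname{diag}\big(1/(1-P_k(t_i))\big).\tag{2.5}$$

Hence $\tilde A^{(k)}\ge B_k\ge S^{(k+1)}$. By induction, $M^{(k)}\ge A^{(k)}$ for all $k$, with equality on $W_k$. The relative condition number is therefore

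$$\lambda_l=\max_{0\ne v\in V_l}M^{(l)}(v)/A(v).$$

We use two examples from [3].

*Example 2.1.* With the Chebyshev polynomial $T_\nu$ and $0<\alpha<1$, let

$$P_{\nu,\alpha}(t)=\Big[T_\nu\Big(\frac{1+\alpha-2t}{1-\alpha}\Big)+1\Big]\Big/\Big[T_\nu\Big(\frac{1+\alpha}{1-\alpha}\Big)+1\Big].$$

Then $-P_{\nu,\alpha}'(0)\to\nu^2$ as $\alpha\to0$. For $\nu=2$ we have $P_{2,\alpha}(t)=(1-2t/(1+\alpha))^2$, which is also admissible for $\alpha=1$.

*Example 2.2.* The cubic $P(t)=(1-t)(2t-1)^2$ has $-P'(0)=5$.

## 3 The C.-B.-S. Constant for $m$-Fold Refinement

Define

$$\eta_d(m)=\sup_{\hat K,\,u}\ \frac{\int_{\Sigma_m}\hat K\nabla\Pi_mu\cdot\nabla\Pi_mu}{\int_{\Sigma_m}\hat K\nabla u\cdot\nabla u}.\tag{3.1}$$

Here $\hat K$ is symmetric and positive definite, and $u$ is nonconstant, continuous and linear on each cell. The usual relation between the norm of a projection and the angle between its range and kernel gives $\eta_d(m)=(1-\gamma_m^2)^{-1}$. Summation over the elements of level $l-j$ shows that, for every problem,

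$$A(I_{l-j}v)\le\eta_d(2^j)A(v),\qquad v\in V_l.\tag{3.2}$$

Every $\hat K$ is a sum of matrices $bb^t$, and each $bb^t$ is a limit of positive definite matrices. In (3.1) it is therefore enough to consider the forms

$$a(u,w)=\int_{\Sigma_m}(b\cdot\nabla u)(b\cdot\nabla w),\qquad a(u)=a(u,u).$$

### Sums along Lattice Paths

Fix $b$ and $u$. On the directed lattice edges in $\Sigma_m$ put

$$\omega(p,p+e_i)=b_i\,[u(p+e_i)-u(p)]=-\omega(p+e_i,p),$$

and extend $\omega$ additively to lattice paths. Its value on the path of a cell $\tau$ is $\omega(\tau)=b\cdot\nabla u|_\tau$. Let $\Gamma$ be the path along the edges of $\Sigma_m$ through $\xi_0,\xi_1,\dots,\xi_d$. Then $\omega(\Gamma)=m\,b\cdot\nabla\Pi_mu$, so that

$$d!\,a(u)=\sum_\tau\omega(\tau)^2,\qquad d!\,a(\Pi_mu)=m^{d-2}\omega(\Gamma)^2.\tag{3.3}$$

A *square* $q=(p;i,j)$, $i<j$, is a closed lattice path through $p$, $p+e_i$, $p+e_i+e_j$, $p+e_j$, all four points lying in $\Sigma_m$.

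**Lemma 3.1.** $\ \sum_q\omega(q)^2\le2(d-1)\sum_\tau\omega(\tau)^2$.

*Proof.* Let $q=(p;i,j)$. Since $p+e_j\in\Sigma_m$, we have $p_i>p_j$. At the centre of $q$, the coordinates $i$ and $j$ are thus distinct non-integers, and all other coordinates are integers. Hence no defining inequality of $\Sigma_m$ that involves $x_i$ or $x_j$ is an equality there.

A small perturbation of the other coordinates now gives an interior point of $\Sigma_m$ at which their fractional parts are distinct, nonzero, and close to $0$ or $1$. This point lies on the common face of two cells $\tau,\tau'\subset\Sigma_m$. Their paths agree, except that one goes from $p$ to $p+e_i+e_j$ through $p+e_i$ and the other through $p+e_j$. Therefore $\omega(q)=\omega(\tau)-\omega(\tau')$, and $\omega(q)^2\le2\omega(\tau)^2+2\omega(\tau')^2$. A cell is used at most $d-1$ times, since two consecutive steps of its path determine the square. □

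Let $\tau_r=\tau((r,\dots,r),\mathrm{id})$, $0\le r<m$, be the cells along the edge $[\xi_0,\xi_d]$. Put

$$\sigma(m)=\sum_{j\ge0,\ 2^j\le m}2^{(3-d)j}.$$

For $m\ge2$ this sum has the order $m$, $\ln m$ or $1$, according as $d=2$, $d=3$ or $d\ge4$.

**Lemma 3.2.** *There are numbers $c_q$ such that*

$$\omega(\Gamma)=\sum_{r=0}^{m-1}\omega(\tau_r)+\sum_qc_q\,\omega(q),\qquad\sum_qc_q^2\le Cm\,\sigma(m).$$

*Proof.* Fix $\theta$ with $1>\theta_1>\dots>\theta_d>0$, and let $\Sigma'=\theta+\Sigma_m$. If $x\in\Sigma'$, then $\lfloor x\rfloor\in\Sigma_m$. Call a segment $[y,y']\subset\Sigma'$ *regular* if its endpoints have no integer coordinate and none of its points has two. As $x$ runs along a regular segment, $\lfloor x\rfloor$ traces a lattice path. We denote the value of $\omega$ on this path by $\omega[y,y']$.

Put $y_i=\theta+\xi_i$ and $y_{d+1}=y_0$. The segments $[y_i,y_{i+1}]$ are regular. The first $d$ of them trace $\Gamma$, while $[y_0,y_d]$ traces the paths of $\tau_0,\dots,\tau_{m-1}$ in succession.

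For $z\in\Sigma'$ let $D_i(z)$ be the triangle with vertices $y_i,y_{i+1},z$. If $z$ lies outside finitely many hyperplanes, then each $D_i(z)$ is nondegenerate, has regular sides, and contains no point with three integer coordinates. Indeed, if $[y_i,z]$ meets a flat on which two coordinates are fixed integers, then $z$ lies in the affine hull of this flat and $y_i$. If $D_i(z)$ meets a flat on which three coordinates are fixed integers, then $z$ lies in the affine hull of this flat, $y_i$ and $y_{i+1}$. Both hulls have dimension at most $d-1$. For the remaining $z$,

$$\omega(\Gamma)-\sum_r\omega(\tau_r)=\sum_{i=0}^d\big(\omega[y_i,y_{i+1}]+\omega[y_{i+1},z]+\omega[z,y_i]\big).\tag{3.4}$$

The hyperplanes on which one coordinate is an integer cut $D_i(z)$ along chords. These chords cross only in pairs, at interior points, and $\lfloor x\rfloor$ is constant on each of the resulting open polygons. The four values of $\lfloor x\rfloor$ around a crossing form a square, and different crossings give different squares.

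Add the values of $\omega$ around all crossings, with the orientation of the triangle. A piece of a chord between two crossings contributes two terms that cancel. A piece between a crossing and the boundary contributes the corresponding step of the boundary path. A chord without crossings gives two steps of the boundary path that cancel. Hence the $i$th term in (3.4) equals

$$\sum_q\varepsilon_{i,q}(z)\,\omega(q),\qquad\varepsilon_{i,q}(z)\in\{0,1,-1\}.$$

Moreover, $\varepsilon_{i,q}(z)\ne0$ only if $D_i(z)$ passes within distance $\sqrt d$ of the first vertex $p$ of $q$. Let $c_{i,q}$ be the mean of $\varepsilon_{i,q}$ over $\Sigma'$, and let $c_q=\sum_ic_{i,q}$. Averaging (3.4) gives the asserted identity.

To estimate $c_{i,q}$, let $R$ be the distance from $p$ to the line through $y_i$ and $y_{i+1}$. Project orthogonally along this line onto $\mathbf R^{d-1}$, with the line going to the origin. The triangle becomes a segment $[0,\bar z]$. If $R\ge2\sqrt d$ and $\varepsilon_{i,q}(z)\ne0$, then $\bar z$ lies in a fixed cone of half-angle $\arcsin(\sqrt d/R)$. Since $\Sigma'$ has diameter $m\sqrt d$ and volume $m^d/d!$, such points $z$ fill a fraction at most $CR^{2-d}$ of $\Sigma'$. Thus, for all $R$,

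$$|c_{i,q}|\le C(1+R)^{2-d}.$$

At most $Cm2^{(d-1)j}$ squares have $2^j\le1+R<2^{j+1}$, and $R\le Cm$ for every square. It follows that

$$\sum_qc_{i,q}^2\le Cm\sum_{j\ge0,\ 2^j\le Cm}2^{(d-1)j}\,2^{2(2-d)j}\le Cm\,\sigma(m).\qquad\square$$

### Extremal Functions

In the following examples $u$ is given by its nodal values, and $n$ divides $m$.

*Example 3.1.* Let $b=e_1$. Put $u(p)=p_1$ if $p_2=\dots=p_d=0$, and $u(p)=0$ otherwise. Then $b\cdot\nabla\Pi_nu$ equals $1$ on the $m/n$ $n$-cells along the edge $[\xi_0,\xi_1]$ and vanishes elsewhere. Hence

$$a(\Pi_nu)=mn^{d-1}/d!=n^{d-1}a(u).\tag{3.5}$$

*Example 3.2.* Let $d=2$, $b=(1,-1)$ and $u(p)=(p_1+p_2)^2$. Then $b\cdot\nabla\Pi_nu=\pm2n$ on each $n$-cell, so

$$a(\Pi_nu)=2m^2n^2=n^2a(u).\tag{3.6}$$

Smooth functions that are constant along a direction not aligned with the mesh are a known obstacle to coarse-grid correction; see Yavneh [15].

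*Example 3.3.* Let $d=3$, $H_0=0$ and $H_r=1+\frac12+\dots+\frac1r$. Take

$$b=(1,-1/m,0),\qquad u(p)=p_1H_{p_2}+m\sum_{s=0}^{p_2-1}H_s.$$

Consider an $n$-cell in the slab $r\le x_2\le r+n$, and put

$$D=H_{r+n}-H_r,\qquad \bar H=\frac1n\sum_{s=r}^{r+n-1}H_s.$$

Let $\varepsilon=0$ if its step in direction $e_1$ precedes its step in direction $e_2$, and $\varepsilon=1$ otherwise. Let $\vartheta m$, $0\le\vartheta\le1$, be the value of $x_1$ on the step in direction $e_2$. On this $n$-cell,

$$\nabla\Pi_nu=(H_r+\varepsilon D,\ \vartheta mD/n+m\bar H,\ 0),$$

$$b\cdot\nabla\Pi_nu=\varepsilon D-(\bar H-H_r)-\vartheta D/n.\tag{3.7}$$

In particular $|\nabla\Pi_nu|\le3mH_m$. Since $0\le\bar H-H_r\le(1-1/n)D$, we also have $|b\cdot\nabla\Pi_nu|\le D$.

For $n=1$ we have $D=1/(r+1)$, and the slab meets $\Sigma_m$ in a set of volume at most $m(r+1)$. Therefore

$$a(u)\le mH_m.\tag{3.8}$$

For $r=0$ we have $D=H_n$ and $\bar H=H_n-1$. The $n$-cells with $r=\varepsilon=0$ are those along $[\xi_0,\xi_1]$. Their total volume is $mn^2/6$, and on them (3.7) is at most $-(H_n-1)$. Hence

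$$a(\Pi_nu)\ge mn^2(H_n-1)^2/6.\tag{3.9}$$

On all other $n$-cells in $\{x_2\le2n\}$, the modulus of (3.7) is at most $1$. For $r=0$, $\varepsilon=1$ its value is $1-\vartheta H_n/n$, and for $r=n$ we have $D<1$.

If $2n$ divides $m$, put $\psi_n(x)=m\max(0,n-|x_2-n|)$. This function is linear on the $n$-cells and vanishes at the vertices of the $2n$-cells. The derivative $b\cdot\nabla\psi_n$ is $-1$ for $0<x_2<n$, is $1$ for $n<x_2<2n$, and vanishes elsewhere. The support has volume at most $2mn^2$. Consequently,

$$a(\psi_n)\le2mn^2,\qquad a(\Pi_nu,\psi_n)\ge mn^2(H_n-13)/6.\tag{3.10}$$

**Theorem 3.1.** *For all $d\ge2$ and $m\ge2$,*

$$c\,\varphi_d(m)\le(1-\gamma_m^2)^{-1}=\eta_d(m)\le C\varphi_d(m),\qquad \varphi_d(m)=\begin{cases}m^2,&d=2,\\ m^2\ln m,&d=3,\\ m^{d-1},&d\ge4.\end{cases}$$

*Proof.* Lemmas 3.1 and 3.2 and the Cauchy-Schwarz inequality give $\omega(\Gamma)^2\le Cm\sigma(m)\sum_\tau\omega(\tau)^2$. By (3.3), $\eta_d(m)\le Cm^{d-1}\sigma(m)$, which is the upper bound. For the lower bound take $n=m$ in (3.6) if $d=2$, in (3.9) together with (3.8) if $d=3$, and in (3.5) if $d\ge4$. □

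The case $d=2$ is known. We shall use it in the precise form $\eta_2(2)\le4$ of [2, 12].

*Remark 3.1.* The upper bound also holds for vector-valued $u$ and every constant positive semidefinite quadratic form in $\nabla u$. Such a form is a sum of squares $(\sum_ib_i\cdot\partial_iu)^2$ with vectors $b_i$. The proof applies unchanged with $\omega(p,p+e_i)=b_i\cdot[u(p+e_i)-u(p)]$. This includes linear elasticity, uniformly in the material constants.

*Remark 3.2.* The two-level bound $9/10$ cannot be lowered. Take $d=3$, $m=2$, $b=(1,-1,1)$ and

$$u(p)=3(p_1+p_2)^2-3(p_2+p_3)^2+4p_1.$$

Then $b\cdot\nabla u=-8$ on the four corner cells and $b\cdot\nabla u=4$ on the other four, while $b\cdot\nabla\Pi_2u=-20$. Thus $a(\Pi_2u)=10\,a(u)$, and (1.1) cannot give robustness for $\nu=3$.

For bounded anisotropy the growth in $m$ is slower. The next estimate is standard, cf. [13]; we include its short proof.

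**Lemma 3.3.** *For $d=2,3$ and $v\in V_l$ we have $A(I_{l-j}v)\le C\chi\,2^jA(v)$.*

*Proof.* It suffices to show that $\int|\nabla\Pi_mu|^2\le Cm\int|\nabla u|^2$ on $\Sigma_m$. For $d=2$, the derivative $\partial_i\Pi_mu$ is the mean of $\partial_iu$ over the $m$ cells along $[\xi_{i-1},\xi_i]$. Hence

$$\int(\partial_i\Pi_mu)^2\le m\int(\partial_iu)^2,\qquad i=1,2.\tag{3.11}$$

For $d=3$, let $\bar u$ be the mean of $u$. Equivalence of norms on one cell and the scale-invariant Sobolev inequality give

$$|u(\xi_i)-\bar u|\le C\|u-\bar u\|_{L^6(\Sigma_m)}\le C\|\nabla u\|_{L^2(\Sigma_m)}.$$

Finally, $\int|\nabla\Pi_mu|^2\le Cm\max_i|u(\xi_i)-\bar u|^2$. □

## 4 The Relative Condition Number of $M^{(l)}$ with Respect to $A^{(l)}$

The analysis in [3] carries an extreme eigenvalue from one level to the next. We carry the whole quadratic form. By (2.5), an inequality between $1/(1-P_k(t))$ and $c_1/t+c_2$ on $(0,1]$ implies the same inequality between $\tilde A^{(k)}$ and $c_1M^{(k)}+c_2B_k$.

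**Lemma 4.1.** *Let $P$ be admissible.*

a) *If $\deg P\le\nu$ and $\nu\ge2$, then*

$$\frac1{1-P(t)}\ge\frac1{\nu^2t}+\frac1{10},\qquad0<t\le1.$$

b) *If $\mu=-P'(0)>0$, there is a number $C_P\ge0$ such that*

$$\frac1{1-P(t)}\le\frac1{\mu t}+C_P,\qquad0<t\le1.$$

*Proof.* a) Write $t=\sin^2\phi$ with $0<\phi\le\pi/2$. The real trigonometric polynomial $g(\phi)=2P(\sin^2\phi)-1$ has degree at most $2\nu$, and it satisfies $|g|\le1$ and $g(0)=1$. The Bernstein-Szegő inequality [6, Sect. 5.1] states that $g'^2\le4\nu^2(1-g^2)$. For $\phi\le\pi/(2\nu)$ it gives $g(\phi)\ge\cos2\nu\phi$, that is, $1-P(t)\le\sin^2\nu\phi$. In this range,

$$\frac1{\sin^2\nu\phi}=\frac1{\nu^2}\sum_{r=0}^{\nu-1}\frac1{\sin^2(\phi-r\pi/\nu)}\ge\frac1{\nu^2t}+\frac1{\pi^2},$$

where we kept the terms $r=0,1$. For $\phi\ge\pi/(2\nu)$ we have $\nu^2t\ge2$, and the assertion follows from $1/(1-P)\ge1$.

b) The difference $1/(1-P(t))-1/(\mu t)$ extends continuously to $[0,1]$. □

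**Theorem 4.1.** *Let $v\in V_l$.*

a) *If all $P_k$ have degree at most $\nu$, where $\nu\ge2$, then*

$$M^{(l)}(v)\ge\frac1{10}\sum_{j=0}^l\nu^{-2j}A(I_{l-j}v).\tag{4.1}$$

b) *If $P_k=P$ for all $k$, with $\mu$ and $C_P$ as in Lemma 4.1 b), then*

$$M^{(l)}(v)\le(1+\mu C_P)\sum_{j=0}^l\mu^{-j}A(I_{l-j}v).\tag{4.2}$$

*Proof.* Let $w\in V_{k+1}$. By (2.1), $0\le S^{(k+1)}(I_kw)\le A(w)$. Also $S^{(k+1)}\le B_k\le A^{(k)}$. Inserting the two parts of Lemma 4.1 in (2.2) gives, respectively,

$$M^{(k+1)}(w)\ge\tfrac1{10}A(w)+\nu^{-2}M^{(k)}(I_kw),\tag{4.3}$$

$$M^{(k+1)}(w)\le A(w)+C_PA(I_kw)+\mu^{-1}M^{(k)}(I_kw).$$

Both assertions follow by induction, since $I_kI_{k+1}=I_k$ and $M^{(0)}=A^{(0)}$. □

For a family of problems, let $\kappa_j$ be the supremum of $A(I_{l-j}v)/A(v)$ over the family, over $l\ge j$ and over $0\ne v\in V_l$. Condition (1.1) reads $\kappa_1<\nu^2$. The exact condition is the following.

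**Corollary 4.1.** *Let $\nu\ge2$. Admissible polynomials of degree at most $\nu$ that keep $\lambda_l$ bounded, uniformly in $l$ and over the family, exist if and only if*

$$\kappa_j<\nu^{2j}\quad\text{for some }j\ge1.$$

*In that case a single polynomial $P_{\nu,\alpha}$ serves for all levels and all problems of the family.*

*Proof.* Suppose that $\lambda_l\le\Lambda$ throughout. Then (4.3) gives $M^{(k)}(I_kw)\le\nu^2(1-\frac1{10\Lambda})M^{(k+1)}(w)$. Hence $\kappa_j\le\Lambda(1-\frac1{10\Lambda})^j\nu^{2j}$, which is less than $\nu^{2j}$ for large $j$.

Conversely, $\kappa_{i+j}\le\kappa_i\kappa_j$, and every $\kappa_j$ is finite by (3.2). The condition thus implies $\kappa_j=O(\rho^j)$ for some $\rho<\nu^2$. Choose $\alpha$ with $-P'_{\nu,\alpha}(0)>\rho$ and apply (4.2). □

### Polynomials of Degree Two

For the W-cycle we need finer estimates. With $\beta=(1+\alpha)/4$,

$$\frac1{1-P_{2,\alpha}(t)}=\beta\Big(\frac1t+\frac1{1+\alpha-t}\Big).\tag{4.4}$$

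If $P_k=P_{2,\alpha}$, it follows from (2.5) that

$$\tilde A^{(k)}=\beta\,(M^{(k)}+R_k),\qquad R_k=\big[(1+\alpha)B_k^{-1}-(M^{(k)})^{-1}\big]^{-1}.\tag{4.5}$$

**Lemma 4.2.** *Let $P_k=P_{2,\alpha}$ for all $k$, where $0<\alpha\le1$. For $v\in V_l$ put $G(v)=\sum_{j=0}^l\beta^jA(I_{l-j}v)$.*

a) *We have $M^{(l)}(v)\le(1+1/\alpha)\,G(v)$.*

b) *If $S^{(k+1)}\ge\frac14A^{(k)}$ for all $k$, then $M^{(l)}(v)\le C\,[A(v)/\alpha+G(v)]$.*

*Proof.* Part a) is (4.2) with $\mu=1/\beta$ and $C_P=\beta/\alpha$.

For b), put $E_k=A(I_kv)$, $E_{-1}=0$ and $\Delta_k=E_k-\frac14E_{k-1}$. The hypothesis gives $\Delta_k\ge0$. We claim that

$$R_k(I_kv)\le\tfrac43E_k+\tfrac4{3\alpha}(\Delta_k+\Delta_{k+1}),\qquad0\le k<l.\tag{4.6}$$

Observe that $R_k$ can only increase if $M^{(k)}$ is replaced by a matrix $N$ with $B_k\le N\le M^{(k)}$.

In version (i) take $N=A^{(k)}$. The eigenvalues $x$ of $S^{(k+1)}$ relative to $A^{(k)}$ lie in $[\frac14,1]$. On this interval convexity gives

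$$\frac x{1+\alpha-x}\le\frac13+\frac4{3\alpha}\Big(x-\frac14\Big).$$

Thus $R_k\le\frac13A^{(k)}+\frac4{3\alpha}(S^{(k+1)}-\frac14A^{(k)})$, and (4.6) follows from $S^{(k+1)}(I_kv)\le E_{k+1}$.

In version (ii) we have $R_0=A^{(0)}/\alpha$, which gives (4.6) for $k=0$. For $k\ge1$ take

$$N(w)=A(w)-S^{(k)}(I_{k-1}w)+A(I_{k-1}w).$$

Then $N\le M^{(k)}$, because $\tilde A^{(k-1)}\ge A^{(k-1)}$. By (2.1) and the hypothesis, $A^{(k)}\le N\le4A^{(k)}$. On $[1,4]$ convexity gives

$$\frac x{(1+\alpha)x-1}\le\frac43+\frac{4-x}{3\alpha}.$$

Thus $R_k\le\frac43A^{(k)}+\frac1{3\alpha}(4A^{(k)}-N)$, and (4.6) follows from $N(I_kv)\ge E_{k-1}$.

By (2.2) and (4.5),

$$M^{(k+1)}(I_{k+1}v)\le E_{k+1}+\beta M^{(k)}(I_kv)+\beta R_k(I_kv).$$

Since $\frac14\le\beta\le\frac12$, induction and (4.6) give $M^{(l)}(v)\le C\sum_{k=0}^l\beta^{l-k}(E_k+\Delta_k/\alpha)$. Summation by parts completes the proof:

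$$\sum_{k=0}^l\beta^{l-k}\Delta_k=E_l+\frac\alpha{1+\alpha}\sum_{k=0}^{l-1}\beta^{l-k}E_k\le A(v)+\alpha G(v).\qquad\square$$

**Lemma 4.3.** *Consider version* (ii) *with any admissible polynomials of degree at most two. Let $v\in V_l$, $1\le h<l$ and $Z\ge0$. Suppose that there are nonzero $w_k\in W_k$ with*

$$A(I_kv,w_k)^2\ge4^{l-k}Z\,A(w_k),\qquad k=1,\dots,h.$$

*Then $M^{(l)}(v)\ge h^2Z$.*

*Proof.* We first show that every admissible $P$ of degree at most two satisfies $1-P\le1-P_{2,\alpha}$ on $[0,1]$ for some $\alpha\in(0,1]$. Write $1-P(t)=t(\mu-\zeta t)$, so that $0<\mu-\zeta\le1$. If $\zeta>0$ and $\mu\le2\zeta$, put $\alpha=\mu/\zeta-1$. Then $1-P$ is a multiple of $1-P_{2,\alpha}$, and evaluation at $t=(1+\alpha)/2$ shows that the factor is at most $1$. Otherwise $\mu\le2(\mu-\zeta)\le2$. Then $\mu-\zeta t\le2-t$ at $t=0$ and at $t=1$, and we may take $\alpha=1$.

Let $\alpha_k$ belong in this way to $P_k$, and define $R_k$ as in (4.5) with $\alpha=\alpha_k$. By (2.2) and (2.5),

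$$M^{(k+1)}(I_{k+1}v)\ge\tilde A^{(k)}(I_kv)\ge\frac{1+\alpha_k}4\big[M^{(k)}(I_kv)+R_k(I_kv)\big].\tag{4.7}$$

The form $M^{(k)}-A^{(k)}$ is positive semidefinite and vanishes on $W_k$. Hence $M^{(k)}w_k=A^{(k)}w_k$, and therefore $R_kw_k=\alpha_k^{-1}A^{(k)}w_k$. The Cauchy-Schwarz inequality for $R_k$ gives

$$R_k(I_kv)\ge\frac{A(I_kv,w_k)^2}{\alpha_kA(w_k)}\ge\frac{4^{l-k}Z}{\alpha_k},\qquad1\le k\le h.$$

Put $Q_k=\prod_{i=k}^{l-1}(1+\alpha_i)$ and $Q_l=1$. Iterating (4.7), we obtain $M^{(l)}(v)\ge Z\sum_{k=1}^hQ_k/\alpha_k$. The positive numbers $\alpha_k/Q_k=Q_{k+1}^{-1}-Q_k^{-1}$ have sum at most $1$. The sum of their reciprocals is thus at least $h^2$. □

## 5 Applications and Conclusions

We first turn the examples of Section 3 into problems in the sense of Section 2. Fix a coarse mesh with an element $T$ that does not touch $\partial\Omega$. Given $l$, identify $T$ with $\Sigma_m$, $m=2^l$, and choose $K$ so that

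$$\hat K=bb^t+\delta I\ \text{ on }T,\qquad\hat K=\delta'I\ \text{ on the other elements},\tag{5.1}$$

with $\delta,\delta'>0$. Then $\chi=1+|b|^2/\delta$, whatever the value of $\delta'$.

Extend a function of level $k$ on $T$ to $V_k$ by giving it the value zero at all other nodes of that level. On $T$ we have $I_{l-j}u=\Pi_nu$ with $n=2^j$, and so $A(I_{l-j}u)\ge a(\Pi_nu)$. For given $l$ we use only finitely many functions, none of which depends on the polynomials. Their contributions outside $T$ can therefore be made as small as we wish by the choice of $\delta'$.

**Theorem 5.1.** *Let $d\ge2$ and $\rho_d=\max(4,2^{d-1})$.*

a) *If $\nu^2>\rho_d$, there is an admissible polynomial of degree $\nu$ which, used on every level, keeps $\lambda_l$ bounded uniformly over all $l$ and all problems. For $d=2,3$ the cubic $(1-t)(2t-1)^2$ has this property.*

b) *If $\nu^2\le\rho_d$, then for every $l$ there is a problem such that $\lambda_l\ge(l+1)/20$ for all admissible $P_0,\dots,P_{l-1}$ of degree at most $\nu$.*

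*Proof.* a) Theorem 3.1 and (3.2) give $A(I_{l-j}v)\le C(j+1)\rho_d^{\,j}A(v)$. By (4.2), every admissible $P$ with $-P'(0)>\rho_d$ yields a uniform bound. Examples 2.1 and 2.2 provide such polynomials.

b) Since $\rho_d\ge4$, we may assume $\nu\ge2$. Use (5.1) with Example 3.2 if $d=2$ and with Example 3.1 if $d\ge3$. Choose $\delta$ and $\delta'$ so small that $A(u)\le2a(u)$. By (3.5) and (3.6), $A(I_{l-j}u)\ge\frac12\rho_d^{\,j}A(u)$ for $0\le j\le l$. Now apply (4.1). □

For $d=2,3,4,5,6$ the smallest robust degree is thus $3,3,3,5,6$. The arguments of Section 4 are purely algebraic, so by Remark 3.1 part a) holds for linear elasticity as well.

We next measure the failure of the W-cycle.

**Theorem 5.2.** *Let $d=2$ or $d=3$.*

a) *Let $s\ge2$, and use $P_{2,\alpha}$ with $\alpha=1/s$ on every level. If $l\le s$ or $\chi\le2^s$, then*

$$\lambda_l\le Cs\quad(d=2),\qquad\lambda_l\le Cs^3\quad(d=3).$$

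b) *For every $l\ge1$ there is a problem with $\chi\le3\cdot2^{5l}$ such that, for all admissible $P_0,\dots,P_{l-1}$ of degree at most two,*

$$\lambda_l\ge\begin{cases}c\,l,&d=2,\\ c\,l^2,&d=3,\ \text{version (i)},\\ c\,l^3,&d=3,\ \text{version (ii)}.\end{cases}$$

c) *For $X\ge2$ let*

$$\Lambda(X)=\inf_{(P_k)}\ \sup_{\chi\le X}\ \sup_l\lambda_l,$$

*where the infimum is over sequences of admissible polynomials of degree at most two. Then $\Lambda(X)$ has the exact order $\ln X$ for $d=2$, and the exact order $\ln^3X$ for $d=3$ in version* (ii). *For $d=3$ in version* (i), *$c\ln^2X\le\Lambda(X)\le C\ln^3X$.*

*Proof.* a) By Theorem 3.1 and Lemma 3.3,

$$G(v)\le CA(v)\sum_{j=0}^l(1+\alpha)^j\min\{(j+1)^{d-2},\ \chi2^{-j}\}.$$

For $j\le3s$ we have $(1+\alpha)^j\le e^3$, and these terms sum to at most $Cs^{d-1}$. Terms with $j>3s$ occur only if $l>s$, and then $\chi\le2^s$. Since $\alpha\le\frac12$, their sum is at most $2^s\sum_{j>3s}(3/4)^j\le4$. Hence $G(v)\le Cs^{d-1}A(v)$.

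For $d=3$ use Lemma 4.2 a). For $d=2$ use Lemma 4.2 b), whose hypothesis holds because $\eta_2(2)\le4$.

b) Take $\delta=m^{-5}$ in (5.1), and take $\delta'$ sufficiently small. Since $|b|^2\le2$ in Examples 3.2 and 3.3, we have $\chi\le3m^5$.

For $d=2$ use Example 3.2. Here $|\nabla u|\le Cm$, so $A(u)\le Cm^2$. By (3.6) and (4.1), $M^{(l)}(u)\ge(l+1)m^2/5$.

For $d=3$ use Example 3.3. From (3.8) and $|\nabla u|\le3mH_m$ we get

$$A(u)\le C(mH_m+H_m^2)\le Cml.\tag{5.2}$$

Since $H_{2^j}-1\ge j/2$, the bounds (3.9) and (4.1) give $M^{(l)}(u)\ge cm\sum_{j\le l}j^2\ge cml^3$. Hence $\lambda_l\ge cl^2$ in both versions.

For version (ii) we may assume that $l$ is large, because $\lambda_l\ge1$. Let $1\le k\le h=\lfloor l/2\rfloor$ and $n=2^{l-k}$, and let $w_k\in W_k$ be the extension of $\psi_n$. We have $|\nabla\psi_n|\le m$ and $|\nabla\Pi_nu|\le3mH_m$, and the support of $\psi_n$ has volume at most $2mn^2$. The term $\delta I$ therefore changes the two quantities in (3.10) by at most $Cmn^2$. As $H_n\ge l/4$, we obtain

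$$A(w_k)\le Cmn^2,\qquad A(I_ku,w_k)\ge c\,mn^2l.$$

Lemma 4.3 applies with $Z=cml^2$ and gives $M^{(l)}(u)\ge cml^4$. By (5.2), $\lambda_l\ge cl^3$.

c) For the upper bounds take $s=\max(2,\log_2X)$ in a). For the lower bounds take in b) the largest $l$ with $3\cdot2^{5l}\le X$. If there is no such $l\ge1$, use $\lambda_l\ge1$. □

*Remark 5.1.* In the plane the result can be stated in terms of $\gamma=\max_T\gamma_T$, the largest two-level constant of a coarse element. Let $\theta_1,\theta_2,\theta_3$ be the angles of $T$, measured in coordinates in which $K=I$, and put $y=\sum_i\sin^2\theta_i$. The formula of Maitre and Musy [12] can be written as

$$3-4\gamma_T^2=\frac{2y}{3+\sqrt{9-4y}},\qquad\text{so that}\qquad\frac y3\le3-4\gamma_T^2\le\frac{2y}3.$$

Let $r=|\hat K_{12}|/(\hat K_{11}\hat K_{22})^{1/2}$. Then $\hat K$ lies between $1-r$ and $1+r$ times its diagonal. By (3.11), the quotient in (3.1) is at most $4m/(1-r^2)$.

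Now $1-r^2$ is the squared sine of the angle at the vertex mapped to $\xi_1$. Any vertex may be chosen, since the planar refinement does not depend on the vertex order. Choosing the largest sine shows that Lemma 3.3 holds with $(3-4\gamma^2)^{-1}$ in place of $\chi$. The same is then true of Theorem 5.2 a).

In the other direction, for the original vertex order, $3-4\gamma_T^2\ge(1-r^2)/3\ge1/(3\chi)$. The problem in Theorem 5.2 b) therefore has $3-4\gamma^2\ge2^{-5l}/9$.

Hence, over all problems with $3-4\gamma^2\ge\varepsilon$, where $0<\varepsilon\le\frac12$, *the best level-independent bound for the W-cycle has the exact order* $\ln(1/\varepsilon)$. The bound in [3, Theorems 3.1 and 3.3] has the order $1/\varepsilon$.

We conclude that condition (1.1) gives the correct robust degree for triangles and overestimates it by one for tetrahedra. In both cases the smallest robust degree in the class (2.4) is three. Degree two still gives a level-independent bound for each fixed problem, with a polylogarithmic dependence on the anisotropy that cannot be removed.

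For version (i) on tetrahedra we have not determined the exact order between $\ln^2X$ and $\ln^3X$. Our lower bounds say nothing about polynomials outside (2.4) or about nonlinear inner iterations. Finally, the results concern condition numbers only. A robust bound on the work also needs a robust solver for the pivot blocks, a separate question discussed in [11].
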